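\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-uniqueness and comparison for HJB equations of stochastic linear-quadratic control: The quadratic growth case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
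We study the finite-horizon Hamilton-Jacobi-Bellman equation of stochastic linear-quadratic control when an unbounded control enters the noise. Uniqueness among functions of quadratic growth can fail, even for classical solutions and a positive definite running cost. For scalar unconstrained diffusion problems with constant coefficients, control in both drift and diffusion, and a solvable Riccati equation, we give a necessary and sufficient algebraic condition for this failure. We also show that the no-shorting mean-variance equation of Shi and Xu has infinitely many viscosity solutions of quadratic growth in their one-stock jump-diffusion example, at the threshold where the optimal wealth starts to jump across the vertex. On the positive side, we prove a comparison principle in any dimension, for any control set, locally Lipschitz dynamics of linear growth and finite jump intensity. It requires the supersolution to dominate one smooth function at which the Hamiltonian is coercive and, if there are jumps, one of the two compared functions to be uniformly continuous at the quadratic scale. For coefficients continuous in time, this lower bound singles out the Riccati solution and the solution of Shi and Xu.
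\end{abstract}

\section{Introduction.}
Stochastic linear-quadratic (LQ) control goes back to Wonham \cite{Wo}. When the control enters the diffusion, the Riccati equation carries a side condition of the form $R+D^{\top}PD>0$. Chen, Li and Zhou \cite{CLZ} observed that it may hold although the control weight $R$ is not positive, and Zhou and Li \cite{ZL} used this to solve the continuous-time mean-variance (MV) problem.

Under constraints the value function need not be twice differentiable, and one turns to viscosity solutions of the Hamilton-Jacobi-Bellman (HJB) equation. Li, Zhou and Lim \cite{LZL} treated the no-shorting MV problem in this way. Shi and Xu \cite{SX} did so for jump-diffusions, where the wealth can jump across the vertex of the value function and two Riccati equations become coupled; see also Czichowsky and Schweizer \cite{CS}. They identify their solution with the value function through the statement \cite[Lemma 3.1]{SX} that the HJB equation has only one viscosity solution of quadratic growth.

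This statement is natural, but it lies outside the available theory, even without jumps. The standard uniqueness theorems, such as those in \cite{BHL, YZ}, need a compact control set or bounds that are uniform in the control. The closest results for unbounded controls are due to Da Lio and Ley. In \cite{DL1} they allow quadratic growth, but the diffusion must be bounded in the control. In \cite{DL2} they remove this restriction, but for quadratic costs the solutions must then be $o(|x|^2)$, which excludes a nonzero quadratic value function. To our knowledge the remaining case, that of the LQ problem itself, has not been decided.

We show that uniqueness is false in this case. For instance, the problem
\begin{equation}\label{intro}
\text{minimize }\ \E\int_0^T(X_t^2+a_t^2)\dd t,\qquad \dd X_t=(a_t-X_t)(\mathrm{d}t+\mathrm{d}W_t),
\end{equation}
has the value function $(1-e^{t-T})x^2$. Its HJB equation has infinitely many other classical solutions with the same terminal value and bounded second derivative. Our main results are the following.
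\begin{itemize}
\item For scalar unconstrained diffusion problems with constant coefficients, control in both drift and diffusion, and a solvable Riccati equation, uniqueness fails exactly when one equality and one inequality hold between the coefficients (Theorem \ref{scalar}). They hold in particular whenever the running cost is a positive multiple of $x^2$.
\item The uniqueness statement of \cite{SX} fails in the one-stock example of that paper when $\sigma^2+\beta^2=\beta\mu$ (Theorem \ref{mv}). This is the boundary between the parameters for which the optimal wealth can cross the vertex and those for which it cannot.
\item Comparison holds for general controlled jump-diffusions satisfying Assumption \ref{assu}, as soon as the supersolution lies above one smooth function at which the Hamiltonian is coercive (Theorem \ref{comparison}). With jumps, one of the two functions must also satisfy a uniform continuity condition, which continuous homogeneous functions of degree two do.
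\end{itemize}
The lower bound in the last result is the counterpart, at spatial infinity, of the Riccati side condition. For coefficients continuous in time it selects the solution found in \cite{SX}. Our counterexample does not contradict the formulas obtained there for the efficient portfolio and frontier.

For stationary equations non-uniqueness is familiar, since an algebraic Riccati equation may have several roots \cite[Example 4.5]{QY}. Here the Riccati equation has one solution, and the extra solutions enter from spatial infinity. We find them by the Legendre transform, which is commonly used to make investment equations semilinear (see, e.g., \cite{DFGV}). The transformed equation has solutions that blow up on a moving boundary, as in the state constraint problems of Lasry and Lions \cite{LL}. The effect resembles the non-uniqueness caused by strict local martingales in linear equations \cite{BX, ET}, although all our coefficients are linear. Our comparison proof starts from the convexity device of \cite{DL1, DL2}, and then iterates it in small steps, in the manner of Serrin's sweeping principle.

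Section \ref{sec:pf} introduces the equations, and Section \ref{sec:comp} proves the comparison principle. Section \ref{sec:sol} constructs the extra solutions and proves the scalar criterion. It uses a blow-up result whose proof occupies Section \ref{sec:proof}. Section \ref{sec:ex} gives further examples, including explicit smooth ones in every dimension.

\section{Problem formulation.}\label{sec:pf}
Fix $T>0$. Let $W$ be a Brownian motion of any finite dimension. Let $\widetilde N$ be an independent compensated Poisson random measure on a mark space $\cE$, with finite intensity measure $\nu$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $I$ for the identity matrix, and $x^{\pm}=\max\{\pm x,0\}$. The letter $c$ denotes positive constants whose values may change.

For controls with values in a nonempty set $\Gamma\subseteq\R^m$, consider the state equation in $\R^n$
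\[
\dd X_t=b(t,X_t,a_t)\dd t+\sigma(t,X_t,a_t)\dd W_t+\int_{\cE}\gamma(t,X_{t-},a_t,e)\widetilde N(\mathrm{d}t,\mathrm{d}e)
\]
and the cost $\E[\int_0^Tf(t,X_t,a_t)\dd t+g(X_T)]$. The HJB equation is
\begin{equation}\label{HJB}
\inf_{a\in\Gamma}\big\{\cA^au(t,x)+\cI^au(t,x)+f(t,x,a)\big\}=0,\qquad (t,x)\in(0,T)\times\R^n,
\end{equation}
with terminal value $g$, where
\begin{align*}
\cA^au&=u_t+\Big(b-\int_{\cE}\gamma\,\nu(\mathrm{d}e)\Big)^{\top}u_x+\frac12\tr(\sigma\sigma^{\top}u_{xx}),\\
\cI^au(t,x)&=\int_{\cE}\big[u(t,x+\gamma(t,x,a,e))-u(t,x)\big]\nu(\mathrm{d}e).
\end{align*}
The following assumption is in force throughout.

\begin{assmp}\label{assu}
The coefficients are measurable, and there are a constant $L$ and a function $\rho\geq1$ in $L^2(\nu)$ with the following properties, where $h$ stands for any of $b$, $\sigma$ and $\gamma(\cdot,e)/\rho(e)$. First, $|h(t,x,a)|\leq L(1+|x|+|a|)$. Second, for each $r>0$ there are a constant $L_r$ and a modulus of continuity $\omega_r$ such that, for $|x|,|y|\leq r$,
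\begin{align*}
|h(t,x,a)-h(s,y,a)|&\leq\big(L_r|x-y|+\omega_r(|t-s|)\big)(1+|a|),\\
|f(t,x,a)-f(s,y,a)|&\leq\omega_r(|x-y|+|t-s|)(1+|a|^2).
\end{align*}
\end{assmp}

Let $u$ be continuous on $[0,T]\times\R^n$ and of quadratic growth, that is, $|u|\leq c(1+|x|^2)$. We call $u$ a (viscosity) \emph{subsolution} if
\[
\inf_{a\in\Gamma}\{\cA^a\phi+\cI^au+f\}\geq0
\]
at every interior local maximum of $u-\phi$, for every $\phi\in C^{1,2}$. It is a \emph{supersolution} if the reverse inequality holds at interior local minima. A \emph{solution} has both properties and the prescribed terminal value. Thus continuity and quadratic growth are part of these definitions.

Using global extrema and $\cI^a\phi$ instead of $\cI^au$, as in \cite{SX}, gives the same notions. Indeed, $\nu$ is finite, and a local test function can be changed away from the contact point into a global one that is uniformly close to $u$.

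Two cases of \eqref{HJB} will be studied in detail. The first is the scalar LQ equation with constant coefficients,
\begin{equation}\label{LQ}
\begin{cases}
u_t+\inf\limits_{a\in\R}\big\{(Ax+Ba)u_x+\frac12(Cx+Da)^2u_{xx}+Qx^2+2Sxa+Ra^2\big\}=0,\\
u(T,x)=Gx^2.
\end{cases}
\end{equation}
The second is the no-shorting MV equation of \cite[Section 6.1]{SX}. It has constants $\mu,\sigma,\beta>0$ and jumps of unit intensity:
\begin{equation}\label{MV}
\begin{cases}
u_t+\inf\limits_{\pi\geq0}\big\{\frac12\sigma^2\pi^2u_{xx}+(\mu-\beta)\pi u_x+u(t,x+\beta\pi)-u(t,x)\big\}=0,\\
u(T,x)=x^2.
\end{cases}
\end{equation}

\section{Comparison principle for HJB equation.}\label{sec:comp}
A function $u$ of quadratic growth is called \emph{regular} if the functions $r^{-2}u(t,rx)$, $r\geq1$, are equicontinuous on $[0,T]\times\{|x|\leq1\}$. Regular functions form a vector space. It contains the continuous functions that are positively homogeneous of degree two in $x$, and the functions of $x$ alone with bounded Hessian.

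Put $\Lambda=1+|x|^2+|a|^2$. A \emph{barrier} is a regular function $\psi\in C^{1,2}([0,T]\times\R^n)$ such that, for some $\delta_\psi,c_\psi>0$,
\begin{equation}\label{barrier}
\cA^a\psi+\cI^a\psi+f\geq\delta_\psi\Lambda-c_\psi(1+|x|^2)\quad\text{on }[0,T]\times\R^n\times\Gamma.
\end{equation}
This is only a coercivity condition in $a$; a barrier need not be a subsolution. A function is called \emph{proper} if it lies above some barrier.

\begin{thm}\label{comparison}
Let $u$ be a subsolution and $v$ a proper supersolution to \eqref{HJB}. If $\nu\neq0$, assume that at least one of them is regular. If $u(T,\cdot)\leq v(T,\cdot)$, then $u\leq v$.
\end{thm}

The difficulty is that a penalty which dominates $u-v$ at infinity must grow quadratically. It then changes the Hamiltonian by a multiple of $|a|^2$, and may make the infimum $-\infty$. So we first treat the case in which a small penalty is enough.

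By Assumption \ref{assu} there is $C_0>0$ such that
\begin{equation}\label{C0}
|\cA^a\zeta+\cI^a\zeta|\leq2|x||b|+|\sigma|^2+\int_{\cE}|\gamma|^2\nu(\mathrm{d}e)\leq C_0\Lambda
\end{equation}
for all $\zeta\in C^2(\R^n)$ with $\zeta_x(0)=0$ and $0\leq\zeta_{xx}\leq2I$. We say that a subsolution has \emph{margin} $\delta$ if it remains a subsolution when $f$ is replaced by $f-\delta\Lambda$.

\begin{lemma}\label{gap}
On an interval $[t_0,t_1]\subseteq[0,T]$, let $u$ be a subsolution with margin $\delta>0$ and let $v$ be a supersolution. If $\nu\neq0$, assume that one of them is regular. If
\[
u(t_1,\cdot)\leq v(t_1,\cdot)\quad\text{and}\quad u-v\leq\frac{\delta}{4C_0}(1+|x|^2),
\]
then $u\leq v$.
\end{lemma}

\begin{proof}
The function $\zeta_r(x)=(\sqrt{r^2+|x|^2}-r)^2$ satisfies the conditions for \eqref{C0}. Moreover, $\zeta_r(x)/|x|^2\to1$ as $|x|\to\infty$, and $\zeta_r\to0$ pointwise as $r\to\infty$. If the claim is false, then for large $r$ and small $\eps>0$ the function
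\[
U=u-\frac{\delta}{2C_0}\zeta_r-\frac{\eps}{t-t_0}
\]
exceeds $v$ somewhere. By \eqref{C0}, $U$ satisfies the subsolution inequality with margin $\delta/2$. The hypotheses show that $\{U\geq v\}$ is a compact subset of $(t_0,t_1)\times\R^n$. Let $\mathcal O$ be a compact neighborhood of it in this strip. Let $M=\max(U-v)>0$, and let $\omega$ be a modulus from Assumption \ref{assu} valid on $\mathcal O$.

For $\eta>0$, let $(t,x,s,y)$ maximize
\[
U(t,x)-v(s,y)-\frac{|x-y|^2}{2\eta}-\frac{|t-s|^2}{2\eta'}
\]
over $\mathcal O\times\mathcal O$. Since $|t-s|^2\leq c\eta'$, we can choose $\eta'\leq\eta$ so small that $\omega(|t-s|)\leq\eta$. The maximum is at least $M$, and $U,v$ are uniformly continuous on $\mathcal O$. Hence $|x-y|^2/\eta\to0$ as $\eta\to0$. Along a subsequence both points converge to the same maximizer of $U-v$, which is interior to $\mathcal O$.

The Crandall-Ishii lemma \cite[Theorem 3.2]{CIL} gives elements of the closures of the superjet of $U$ at $(t,x)$ and of the subjet of $v$ at $(s,y)$. Both have time derivative $(t-s)/\eta'$ and gradient $(x-y)/\eta$. Their spatial Hessians $X,Y$ satisfy
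\[
\xi^{\top}X\xi-\bar\xi^{\top}Y\bar\xi\leq\frac3\eta|\xi-\bar\xi|^2,\qquad\xi,\bar\xi\in\R^n.
\]
By Assumption \ref{assu}, the value of $\cA^a$ on the first jet exceeds its value on the second by at most
\[
c\,\eta^{-1}\big(|x-y|^2+\omega(|t-s|)^2\big)(1+|a|^2).
\]
For fixed $\eta$, a sufficiently small change of the points and jets changes these values by an arbitrarily small multiple of $1+|a|^2$. We thus obtain points $z_j=(t_j,x_j)$ and $z_j'=(s_j,y_j)$ tending to one maximizer of $U-v$, test functions $\phi_j$ touching $U$ from above at $z_j$, and test functions $\chi_j$ touching $v$ from below at $z_j'$, such that
\begin{equation}\label{local}
\cA^a\phi_j(z_j)+f(z_j,a)-\cA^a\chi_j(z_j')-f(z_j',a)\leq o(1)(1+|a|^2).
\end{equation}
Here and below $o(1)$ is uniform in $a\in\Gamma$.

We turn to the jumps. For $z=z_j$ and for $z=z_j'$,
\[
\cI^a(U-v)(z)\leq\nu(\cE)\big(M-(U-v)(z)\big)=o(1).
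\]
The points $x_j+\gamma(z_j,a,e)$ and $y_j+\gamma(z_j',a,e)$ have norms at most $c\rho(e)(1+|a|)$. Their distance is at most $o(1)\rho(e)(1+|a|)$. Since $\rho\in L^2(\nu)$, every regular function $\varphi$ therefore satisfies
\[
|\cI^a\varphi(z_j)-\cI^a\varphi(z_j')|\leq o(1)(1+|a|^2).
\]
Apply this to $v$ or to $u-\delta\zeta_r/(2C_0)$, whichever is regular. In both cases,
\begin{equation}\label{nonlocal}
\cI^aU(z_j)-\cI^av(z_j')\leq o(1)(1+|a|^2).
\end{equation}

The subsolution inequality for $U$, together with \eqref{local} and \eqref{nonlocal}, gives for large $j$
\[
\cA^a\chi_j(z_j')+\cI^av(z_j')+f(z_j',a)\geq\frac\delta4(1+|a|^2)\quad\text{for all }a\in\Gamma.
\]
This contradicts the supersolution property of $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
Let $\psi\leq v$ be a barrier. By backward induction, it suffices to prove $u\leq v$ on an interval $[t_0,t_1]$ of length at most $\delta_\psi/(2c_\psi C_0)$, given $u\leq v$ at $t_1$. By \eqref{barrier} and \eqref{C0},
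\[
\bar\psi=\psi-c_\psi(t_1-t)(1+|x|^2)
\]
is a regular classical subsolution on this interval, with margin $\delta=\delta_\psi/2$. Also $\bar\psi\leq v$.

Choose $M>0$ with $u-\bar\psi\leq M(1+|x|^2)$, and set
\[
\eps=\frac{\delta}{4C_0M},\qquad\lambda_j=(1+\eps)^{-j},\qquad u_j=(1-\lambda_j)u+\lambda_j\bar\psi.
\]
Since $\cA^a$ and $\cI^a$ are linear, $u_j$ is a subsolution with margin $\lambda_j\delta$. It is regular if $u$ is, and $u_j\leq v$ at time $t_1$. We have $u_0\leq v$. If $u_j\leq v$, then
\[
u_{j+1}-v\leq u_{j+1}-u_j=\eps\lambda_{j+1}(u-\bar\psi)\leq\frac{\lambda_{j+1}\delta}{4C_0}(1+|x|^2),
\]
so $u_{j+1}\leq v$ by Lemma \ref{gap}. Letting $j\to\infty$ gives $u\leq v$.
\end{proof}

Applying the theorem in both directions yields a selection rule.

\begin{cor}\label{select}
Let $v$ be a proper solution to \eqref{HJB}, regular if $\nu\neq0$. Then every solution $u$ with the same terminal value satisfies $u\leq v$, and $u=v$ if and only if $u$ is proper.
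\end{cor}

\begin{remark}\label{rem:LQ}
Consider an LQ problem whose coefficient matrices are bounded and continuous in time, uniformly in $e$. Let $R$ be the control weight. Let $D_i$ and $H(e)$ multiply the control in the $i$-th Brownian term and in the jump term. For a symmetric $C^1$ function $\Pi$, the function $x^{\top}\Pi(t)x-c$ is a barrier whenever
\begin{equation}\label{side}
R+\sum_iD_i^{\top}\Pi D_i+\int_{\cE}H^{\top}\Pi H\,\nu(\mathrm{d}e)>0\quad\text{on }[0,T].
\end{equation}
Hence, in the unconstrained case, a Riccati solution satisfying \eqref{side} gives the only proper solution. If $R>0$, every solution that is bounded below is proper, whatever $\Gamma$ is.
\end{remark}

\begin{remark}
In the general market of \cite{SX}, with coefficients continuous in time as above, \eqref{side} holds for every constant $\Pi>0$. The solution $P_{+,t}(x^+)^2+P_{-,t}(x^-)^2$ constructed there has continuous positive coefficients, so it is regular and proper. It is therefore the only solution satisfying $u\geq\eps x^2-c$ for some $\eps,c>0$.
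\end{remark}

\section{Solutions to \eqref{LQ} and \eqref{MV}.}\label{sec:sol}

\subsection{Extra solutions: A heuristic derivation.}
After reversing time and adding a multiple of $x^2$, both equations will lead to
\begin{equation}\label{profile}
w_\tau=qy^2+\alpha yw_y-\lambda w-d\,\frac{w_y^2}{w_{yy}},\quad y>0,\qquad w(0,y)=g_0y^2,
\end{equation}
where $q,d,g_0>0$ and $\alpha,\lambda\in\R$. The source $qy^2$ seems to force quadratic growth. However, if $w_y\to K(\tau)$ as $y\to\infty$, the last term can cancel the source, provided $w_{yy}\approx dK^2/(qy^2)$. This is integrable at infinity, and hence consistent with a finite limiting slope. The balance puts no condition on $K$.

To use this freedom, consider the Legendre transform $\tilde w(\tau,p)=\sup_{y\geq0}\{py-w(\tau,y)\}$. Formally,
\begin{equation}\label{dual}
\tilde w_\tau=dp^2\tilde w_{pp}-q\tilde w_p^2+(\lambda-\alpha)p\tilde w_p-\lambda\tilde w.
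\end{equation}
Write $\tilde w_p=pF(\tau,\log p)/(2q)$. The derivative of \eqref{dual} in $p$ is then the Burgers-Fisher equation
\begin{equation}\label{BF}
F_\tau=dF_{\xi\xi}+(c_1-F)F_\xi+F(c_2-F),\qquad F(0,\cdot)=F_0,
\end{equation}
with
\[
c_1=3d-\alpha+\lambda,\qquad c_2=2d-2\alpha+\lambda,\qquad F_0=q/g_0.
\]
The quadratic solution to \eqref{profile} corresponds to the positive solution $\underline F(\tau)$ of $\underline F'=\underline F(c_2-\underline F)$, $\underline F(0)=F_0$. A finite limiting slope corresponds to blow-up of $F$ at $\xi=\log K(\tau)$.

We now make this rigorous. A \emph{slope function} is a smooth nonincreasing $K:(0,\infty)\to(0,\infty)$ with $K(0+)=\infty$. We put $K(0)=\infty$ and $\kappa=\log K$.

\begin{thm}\label{blowup}
For every slope function, \eqref{BF} has a smooth solution on
\[
\Omega=\{(\tau,\xi):0\leq\tau\leq T,\ \xi<\kappa(\tau)\}
\]
with the following properties.
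\begin{enumerate}
\item[(i)] $F\geq\underline F$ and $F_\xi\geq0$. If $F_0\leq c_2$, then also $F_\tau\geq0$.
\item[(ii)] For each $\tau\in(0,T]$, $F(\tau,\xi)\to\infty$ as $\xi\uparrow\kappa(\tau)$.
\item[(iii)] $F$ and each of its derivatives are bounded on $\{\xi\leq\kappa(T)-1\}$. As $\xi\to-\infty$, $(F,F_\xi)\to(\underline F,0)$ uniformly in $\tau$.
\end{enumerate}
\end{thm}

This is proved in Section \ref{sec:proof}.

\begin{prop}\label{wprop}
For every slope function $K$, \eqref{profile} has a solution $w\in C^{1,2}([0,T]\times[0,\infty))$ with $w=w_y=w_\tau=0$ at $y=0$ and
\begin{equation}\label{wbounds}
0<w_{yy}\leq\frac{w_y}{y}\leq c\quad(y>0),\qquad\lim_{y\to\infty}w_y(\tau,y)=K(\tau).
\end{equation}
The ratio $w/y^2$ is nonincreasing in $y$. If $q\leq c_2g_0$, then $w_\tau\leq0$.
\end{prop}

\begin{proof}
For $0<p<K(\tau)$ put
\[
Y(\tau,p)=\frac{pF(\tau,\log p)}{2q},\qquad\tilde w(\tau,p)=\int_0^pY(\tau,p')\dd p'.
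\]
By \eqref{BF}, the two sides of \eqref{dual} have the same derivative in $p$. By (iii), both tend to zero as $p\downarrow0$. So \eqref{dual} holds.

Since $Y_p=(F+F_\xi)/(2q)>0$, property (ii) shows that $Y(\tau,\cdot)$ maps $(0,K(\tau))$ onto $(0,\infty)$. This is also true at $\tau=0$, where $Y=p/(2g_0)$. The set $\Omega$ is relatively open in $[0,T]\times\R$, so the inverse $p(\tau,y)$ is smooth on $[0,T]\times(0,\infty)$ by the implicit function theorem.

Define $w=py-\tilde w(\tau,p)$ with $p=p(\tau,y)$. Then
\[
w_y=p,\qquad w_\tau=-\tilde w_\tau,\qquad w_{yy}=\frac{2q}{F+F_\xi},\qquad\frac{w_y}{y}=\frac{2q}{F}.
\]
Now \eqref{dual} becomes \eqref{profile}, and (i) gives \eqref{wbounds} and the sign of $w_\tau$. As $y\downarrow0$ we have $p\leq cy\to0$. So (iii) shows that $w,w_y,w_\tau\to0$ and $w_{yy}\to2q/\underline F$, uniformly in $\tau$. Finally, integrating $yw_{yy}\leq w_y$ gives $yw_y\leq2w$, so $w/y^2$ is nonincreasing.
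\end{proof}

\subsection{Solutions to \eqref{LQ}.}

\begin{assmp}\label{assuLQ}
We have $B\neq0$ and $D\neq0$, and the Riccati equation
\[
\dot P+(2A+C^2)P+Q-\frac{\big((B+CD)P+S\big)^2}{R+D^2P}=0,\qquad P(T)=G,
\]
has a solution with $R+D^2P>0$ on $[0,T]$.
\end{assmp}

Then $P(t)x^2$ is a proper classical solution to \eqref{LQ}. Define
\[
S_*=S-\frac{(B+CD)R}{D^2},\qquad Q_*=Q-\frac{(2A+C^2)R}{D^2}.
\]
The equality $S_*=0$ says that the numerator in the Riccati equation vanishes where the denominator does.

\begin{thm}\label{scalar}
Under Assumption \ref{assuLQ}, equation \eqref{LQ} has more than one viscosity solution of quadratic growth if and only if
\begin{equation}\label{resonance}
S_*=0\quad\text{and}\quad Q_*>0.
\end{equation}
In that case, for every slope function $K$ there is a classical solution $u\in C^{1,2}([0,T]\times\R)$ with bounded $u_{xx}$ such that
\[
R+\tfrac12D^2u_{xx}>0,\qquad u\geq-\frac{R}{D^2}x^2,\qquad\lim_{|x|\to\infty}\frac{u(t,x)+Rx^2/D^2}{|x|}=K(T-t).
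\]
\end{thm}

\begin{proof}
The function $v=u+Rx^2/D^2$ turns \eqref{LQ} into
\begin{equation}\label{reduced}
v_t+\inf_{a\in\R}\Big\{(Ax+Ba)v_x+\frac12(Cx+Da)^2v_{xx}+Q_*x^2+2S_*xa\Big\}=0.
\end{equation}
The Riccati solution becomes $V=P_*(t)x^2$, where $P_*=P+R/D^2>0$. Every function $\eps x^2-c$ with $\eps>0$ is a barrier for \eqref{reduced}.

Put $\theta=B/D\neq0$ and $\alpha=A-\theta C$. If $S_*=0$, the substitution $\pi=Cx+Da$ gives
\begin{equation}\label{reduced2}
v_t+\alpha xv_x+Q_*x^2+\inf_{\pi\in\R}\Big\{\theta\pi v_x+\frac12\pi^2v_{xx}\Big\}=0.
\end{equation}

Suppose that \eqref{resonance} holds. Apply Proposition \ref{wprop} with $q=Q_*$, $d=\theta^2/2$, $\lambda=0$ and $g_0=P_*(T)$. Then $v(t,x)=w(T-t,|x|)$ is of class $C^{1,2}$, with $v_{xx}>0$ also at $x=0$. It solves \eqref{reduced2} and has all the stated properties.

Now suppose that \eqref{resonance} fails, and let $v$ be any solution. We prove $v=V$ in three steps.

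\medskip\noindent\emph{Step 1: consequences of the subsolution property.}
Theorem \ref{comparison} gives $v\leq V$. In particular $v(t,0)\leq0$.

Letting $|a|\to\infty$ in \eqref{reduced} shows that $\phi_{xx}\geq0$ wherever a test function $\phi$ touches $v$ from above. It follows that $v$ is convex in $x$. Otherwise, for some $t'\in(0,T)$ and some quadratic $\chi$ with $\chi''<0$, the function $v(t',\cdot)-\chi$ would be larger inside an interval than at both ends. Then $v-\chi-j(t-t')^2$ would have an interior local maximum for large $j$, a contradiction. Convexity and local boundedness give
\begin{equation}\label{linear}
v(t,x)\geq-c(1+|x|).
\end{equation}

For $k\in\R$, let $Z>0$ solve
\[
\dd Z_s=Z_s\big[(A+Bk)\dd s+(C+Dk)\dd W_s\big],\qquad Z_0=1.
\]
Taking $a=kx$ shows that $v$ is a subsolution to the linear equation associated with this feedback. We compare it with the Feynman-Kac solution. Theorem \ref{comparison} applies, since for a one-point control set $-c(1+x^2)$ is a barrier for every $c$. We obtain, for $0<h\leq t\leq T$,
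\begin{equation}\label{FK}
v(t-h,x)\leq\E[v(t,xZ_h)]+(Q_*+2S_*k)\,x^2\int_0^h\E[Z_s^2]\dd s.
\end{equation}

\medskip\noindent\emph{Step 2: the case $S_*\neq0$ or $Q_*<0$.}
Choose $k$ with $Q_*+2S_*k=-\delta<0$. On $\{Z_h\leq2\}$, convexity gives $v(t,xZ_h)\leq v(t,2x)^+$. On the complement we use $v\leq V$, together with $\E[Z_h^2\mathbf 1_{\{Z_h>2\}}]=o(h)$ as $h\downarrow0$. For every sufficiently small $h$, \eqref{linear} and \eqref{FK} then yield
\[
v(t,2x)^+\geq\frac{\delta h}{2}x^2-c(1+|x|),\qquad h\leq t\leq T.
\]
Thus $v$ is proper on $[h,T]$, and $v=V$ there by Corollary \ref{select}. Let $h\downarrow0$.

\medskip\noindent\emph{Step 3: the case $S_*=Q_*=0$.}
Replacing $v(t,x)$ by $v(t,e^{\alpha t}x)$, and likewise for $V$, we may assume $\alpha=0$ in \eqref{reduced2}. We may also assume $\theta>0$. Then $\dot P_*=\theta^2P_*$. Let $t_1$ be the smallest time such that $v=V$ on $[t_1,T]$, and suppose $t_1>0$. By continuity there are $h,\delta>0$ with $v(s,\pm1)\geq\delta$ for $s\in[t_1-2h,t_1]$.

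We first bound the growth of $v$ from below. Use \eqref{FK} for the feedback $\pi=-\ell x$, $\ell>0$. For this feedback $\E Z_h=e^{-\ell\theta h}$ and $\E Z_h^3\leq e^{3\ell^2h}$. For $y>1$ and $z>0$, convexity when $z\leq y$, and $v\leq V$ when $z>y$, give
\[
v(t,z)\leq\frac zy\,v(t,y)^++\frac{cz^3}{y}.
\]
Hence, for $t\in[t_1-h,t_1]$,
\[
\delta\leq v(t-h,1)\leq\frac{v(t,y)^+}{y}e^{-\ell\theta h}+\frac cy\,e^{3\ell^2h}.
\]
Choose $\ell=\sqrt{\log y/(6h)}$, so that the last term is $cy^{-1/2}$. Negative arguments are treated in the same way. With $\eta=\theta\sqrt{h/54}$ we find, uniformly in these $t$,
\begin{equation}\label{growth}
v(t,x)\geq\frac\delta2|x|\exp\big(3\eta\sqrt{\log|x|}\big)\quad\text{for large }|x|.
\end{equation}

Next we approximate $V$ by classical solutions of slower growth. Put $t_0=t_1-\min\{h,\eta^2/(4\theta^2)\}$. For $\eps>0$ and $t\in[t_0,t_1]$ define
\[
\Psi(t,p)=\frac{p^2}{4P_*(t)}+\eps\sum_{j\geq1}\exp\big(-\eta^2j^2+\theta^2j(2j-1)(t_1-t)\big)p^{2j}.
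\]
The exponents are at most $-\eta^2j^2/2$, so $\Psi$ is smooth. It is strongly convex in $p$ and satisfies $\Psi_t+\frac12\theta^2p^2\Psi_{pp}=0$. Its Legendre transform $\phi^\eps$ is therefore a classical solution to \eqref{reduced2}. Also $0\leq\phi^\eps\uparrow V$ as $\eps\downarrow0$.

Let $p=\phi^\eps_x(t,x)$. Then $\phi^\eps\leq|x||p|$. If $|p|\geq1$, then $|x|=|\Psi_p|\geq\eps e^{-\eta^2j^2}|p|^j$ for every $j$. Taking $j=\lceil\eta^{-1}\sqrt{\log(|x|/\eps)}\rceil$ gives
\[
\phi^\eps(t,x)\leq|x|\exp\big(2\eta\sqrt{\log(|x|/\eps)}+\eta^2\big)\quad\text{for large }|x|.
\]
By \eqref{growth}, the function $v-\phi^\eps+\eps/(t-t_0)$ tends to $+\infty$ as $|x|\to\infty$ or $t\downarrow t_0$. It is positive at $t_1$. At an interior minimum, the supersolution inequality would give $\eps/(t-t_0)^2\leq0$. So this function is nonnegative. Letting $\eps\downarrow0$ gives $v=V$ on $(t_0,t_1]$, which contradicts the choice of $t_1$.
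\end{proof}

Problem \eqref{intro} has $S_*=0$ and $Q_*=2$. If $R=S=0$, condition \eqref{resonance} reduces to $Q>0$. Thus the unconstrained one-stock MV equation without jumps has a unique solution, and any positive running weight on the state destroys uniqueness.

\begin{remark}
The extra solutions lie above $\Pi x^2$ with $R+D^2\Pi=0$. So the strict inequality \eqref{side} cannot be replaced by a weak one in the selection rule.

They also show that admissibility cannot be dropped from the classical verification theorem. Their Hamiltonian has a unique minimizer at every point. If this feedback generated a square integrable control from $(t,x)$, It\^o's formula would give $u(t,x)\geq P(t)x^2$. This is false for $t<T$ and large $|x|$.
\end{remark}

\subsection{Solutions to \eqref{MV}.}
Equation \eqref{MV} has no running cost. The source term in \eqref{profile} is supplied instead by the jumps across the vertex $x=0$.

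\begin{thm}\label{mv}
Suppose $\sigma^2+\beta^2=\beta\mu$, and put $k=\beta^2/\sigma^2$. For every slope function $K$, equation \eqref{MV} has a viscosity solution $u$, classical for $x\neq0$, such that
\[
-kx^2\leq u\leq x^2,\qquad\lim_{x\to-\infty}\frac{u(t,x)+kx^2}{|x|}=K(T-t).
\]
In particular, \eqref{MV} has infinitely many solutions of quadratic growth for every $T>0$.
\end{thm}

\begin{proof}
With $z=\beta\pi$, the expression minimized in \eqref{MV} is
\[
\mathcal L_zu=\frac{z^2}{2k}u_{xx}+\frac zk\,u_x+u(t,x+z)-u(t,x),\qquad z\geq0.
\]
Take $w$ from Proposition \ref{wprop} with
\[
q=g_0=1+k,\qquad d=\frac1{2k},\qquad\alpha=0,\qquad\lambda=1.
\]
Here $c_2=1+1/k$, so $w_\tau\leq0$ and $0\leq w\leq(1+k)y^2$. Define
\[
u(t,x)=\begin{cases}x^2,&x\geq0,\\ w(T-t,-x)-kx^2,&x<0.\end{cases}
\]
The terminal condition, the bounds and the limit are immediate. For $x>0$ we have $u_t=0$ and $\mathcal L_zu\geq0$, with equality at $z=0$.

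Let $x=-y<0$. We suppress the time argument and set
\[
\hat z=\frac{w_y}{w_{yy}},\qquad J=\frac{w_y^2}{2kw_{yy}},\qquad r=(y-z)^+.
\]
By \eqref{wbounds}, $\hat z\geq y$. By \eqref{profile}, $J=(1+k)y^2-w(y)-w_\tau(y)$. For every $z\geq0$,
\[
u(t,x+z)=(z-y)^2-\big[(1+k)r^2-w(r)\big].
\]
Substituting this and completing the square gives
\begin{equation}\label{square}
u_t+\mathcal L_zu=J\Big(1-\frac z{\hat z}\Big)^2-\big[(1+k)r^2-w(r)\big].
\end{equation}
For $z\geq y$ the bracket vanishes. So \eqref{square} is nonnegative there, and is zero at $z=\hat z$.

For $z<y$ we have $1-z/\hat z\geq r/y$. Since $J>0$, $w_\tau\leq0$ and $w/y^2$ is nonincreasing,
\[
J\Big(1-\frac z{\hat z}\Big)^2\geq\frac{Jr^2}{y^2}\geq(1+k)r^2-\frac{w(y)}{y^2}r^2\geq(1+k)r^2-w(r).
\]
Thus the infimum of \eqref{square} over $z\geq0$ is zero.

It remains to consider $x=0$. Since $|u|\leq cx^2$, a test function $\phi$ touching $u$ at $(t,0)$ from either side has $\phi_t=\phi_x=0$ there. If it touches from above, then $\phi_{xx}\geq2$ and $u(t,z)=z^2\geq0$, so the subsolution inequality holds. If it touches from below, the choice $z=0$ gives the supersolution inequality.
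\end{proof}

\begin{remark}
We have not determined whether \eqref{MV} has extra solutions when $\sigma^2+\beta^2\neq\beta\mu$. Nor do we have an algebraic criterion like \eqref{resonance} in higher dimensions. Corollary \ref{select} applies in both situations.
\end{remark}

\section{Proof of Theorem \ref{blowup}.}\label{sec:proof}
We use the classical parabolic maximum principle and two standard facts from \cite[Chapters IV and V]{LSU}.

First, consider $F_\tau=dF_{\xi\xi}+h_1(\tau,F)F_\xi+h_2(F)$ on a bounded interval, where $h_1,h_2$ are smooth and bounded together with their derivatives. The Dirichlet problem has a classical solution if the data are smooth and compatible to first order at the corners.

Second, a local bound on a solution to \eqref{BF} gives local bounds on all its derivatives, up to the initial line, where the data are constant. This follows from the interior $L^p$ and Schauder estimates.

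\medskip\noindent\emph{Step 1: approximation.}
For large integers $j$, put
\[
\kappa_j(\tau)=\kappa(\tau+1/j),\qquad L_j=\kappa_j(0)+j,\qquad\overline F_j(\tau)=(1+j\tau^2)\underline F(\tau).
\]
Then $\overline F_j'\geq\overline F_j(c_2-\overline F_j)$. Consider \eqref{BF} on
\[
\Omega_j=\{0\leq\tau\leq T,\ \kappa_j(\tau)-L_j<\xi<\kappa_j(\tau)\},
\]
with boundary value $\underline F$ on the left and $\overline F_j$ on the right. The corner conditions hold. The variable $\xi-\kappa_j(\tau)$ makes the interval fixed and adds a smooth drift. After truncating the nonlinearities outside $[0,\max\overline F_j]$, the first fact gives a solution $F_j$. The maximum principle yields
\begin{equation}\label{sandwich}
\underline F\leq F_j\leq\overline F_j,
\end{equation}
so the truncation is inactive.

For small $h>0$, compare $F_j(\tau,\xi+h)$ with $F_j(\tau,\xi)$ on their common domain. By \eqref{sandwich}, the first is at least the second on the parabolic boundary. Hence $F_j$ is nondecreasing in $\xi$.

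If $F_0\leq c_2$, then $\underline F$ and $\overline F_j$ are nondecreasing. The same argument applies to $F_j(\tau+h,\xi)$ and $F_j(\tau,\xi)$ on $\{\kappa_j(\tau)-L_j<\xi<\kappa_j(\tau+h)\}$. It shows that $F_j$ is nondecreasing in $\tau$.

\medskip\noindent\emph{Step 2: an upper bound and the limit.}
Let $M=\max\{c_1,c_2,F_0\}$, so that $\underline F\leq M$. For a constant $\xi_0$, the function $\Phi=M+2d/(\xi_0-\xi)$ satisfies
\[
d\Phi_{\xi\xi}+(c_1-\Phi)\Phi_\xi+\Phi(c_2-\Phi)=(c_1-M)\Phi_\xi+\Phi(c_2-\Phi)\leq0,\qquad\xi<\xi_0.
\]
It is therefore a stationary supersolution, and it is infinite at $\xi_0$. Take $\xi_0=\kappa_j(\tau)$. Since $\kappa_j$ is nonincreasing, comparison up to time $\tau$ gives
\begin{equation}\label{upper}
F_j(\tau,\xi)\leq M+\frac{2d}{\kappa_j(\tau)-\xi}.
\end{equation}
The left boundary of $\Omega_j$ lies in $\{\xi\leq-j\}$, and $\kappa_j\uparrow\kappa$. By \eqref{sandwich}, \eqref{upper} and the second fact, a subsequence converges with all derivatives, locally uniformly in $\Omega$. Its limit $F$ solves \eqref{BF} and satisfies (i).

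By \eqref{upper}, $F$ is bounded on $\{\xi\leq\kappa(T)-1/2\}$. The equation is invariant under translations in $\xi$, so the derivative bounds in (iii) follow. By monotonicity, the translates $F(\tau,\xi-h)$ converge as $h\to\infty$ to a function of $\tau$ alone. By the derivative bounds, they converge locally uniformly with all derivatives. The limit solves \eqref{BF}, so it equals $\underline F$. This proves (iii).

\medskip\noindent\emph{Step 3: blow-up.}
Fix $\tau_0\in(0,T]$ and $\eps>0$. For $\tau\in[\tau_0/2,\tau_0]$, put
\[
z=\kappa_j(\tau)-\xi+\eps+\frac{2(\tau_0-\tau)}{\tau_0},\qquad\Phi=\frac dz-\frac d{z_0},
\]
where $z_0\in(0,1)$ will be chosen. We have $|z_\tau|\leq c_3$, with $c_3$ independent of $j$ and $\eps$. Where $\Phi>0$, that is, where $z<z_0$,
\[
d\Phi_{\xi\xi}+(c_1-\Phi)\Phi_\xi+\Phi(c_2-\Phi)-\Phi_\tau\geq\frac{d^2}{z^3}-\frac{d(|c_1|+c_3+d)}{z^2}-\frac{d|c_2|}{z}.
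\]
Choose $z_0$, independently of $j$ and $\eps$, so small that the right side is nonnegative.

At time $\tau_0/2$ and on the left boundary of $\Omega_j$, we have $z\geq1$ and hence $\Phi<0$. On the right boundary, $\Phi\leq d/\eps\leq\overline F_j$ for large $j$. Since $F_j>0$, the maximum principle gives $F_j\geq\Phi$. Letting $j\to\infty$ and then $\eps\downarrow0$, we obtain
\[
F(\tau_0,\xi)\geq\frac{d}{\kappa(\tau_0)-\xi}-\frac d{z_0}.
\]
This proves (ii). \qed

\section{Examples with explicit solutions to \eqref{HJB}.}\label{sec:ex}

\subsection{Case of positive definite running cost in any dimension.}
Let $W$ be $n$-dimensional and let the control range over $\R^{n\times n}$. Consider
\[
\dd X_t=(I+a_t)\dd W_t,\qquad f=|x|^2+|a|^2,\qquad g=0.
\]
With $\tau=T-t$, the value function is $\tau|x|^2+n(\tau-\log(1+\tau))$. For a slope function $K$ and $|p|<K(\tau)$, define
\[
h(\tau,p)=\E\Big[e^{-|p+2W_\tau|^2/8}\,\mathbf 1_{\{|p+2W_s|\leq K(\tau-s)\text{ for all }0\leq s<\tau\}}\Big].
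\]

\begin{prop}
The function
\[
u(t,x)=\sup_{|p|<K(\tau)}\big\{p^{\top}x+2\log h(\tau,p)\big\}+n\tau-|x|^2
\]
belongs to $C^\infty([0,T]\times\R^n)$ and solves the HJB equation of this problem, with $u(T,\cdot)=0$. It satisfies $-2I<u_{xx}\leq2\tau I$. For each $t<T$, $u(t,x)/|x|^2\to-1$ as $|x|\to\infty$.
\end{prop}

\begin{proof}
By the Markov property, $h$ is a positive solution to $h_\tau=2\Delta h$ in $\{|p|<K(\tau)\}$. Since $K(0+)=\infty$, it takes the initial value $e^{-|p|^2/8}$ continuously, and hence is smooth up to $\tau=0$. For $\tau>0$, it tends to zero as $|p|\uparrow K(\tau)$, because the lateral boundary is smooth.

We claim that $e^{|p|^2/(8(1+\tau))}h$ is log-concave in $p$. Impose the constraint only at the times of a grid $0=s_0<\dots<s_J=\tau$. Up to a constant factor, the function then becomes the integral of $e^{-\mathcal Q/8}$ over $p_1,\dots,p_J$ in a convex set, where $p_0=p$ and
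\[
\mathcal Q=\sum_{i=1}^J\frac{|p_i-p_{i-1}|^2}{s_i-s_{i-1}}+|p_J|^2-\frac{|p_0|^2}{1+\tau}.
\]
This quadratic form is nonnegative by the Cauchy-Schwarz inequality, so it is convex. By Pr\'ekopa's theorem \cite{Pr}, marginals of log-concave functions are log-concave. Refining the grid proves the claim.

Consequently $\tilde w=-2\log h-n\tau$ satisfies
\[
\tilde w_{pp}\geq\frac{I}{2(1+\tau)},\qquad\tilde w_\tau=2\Delta\tilde w-|\tilde w_p|^2-n,\qquad\tilde w(0,p)=\frac{|p|^2}{4}.
\]
It blows up on the boundary of the ball, so its gradient is a diffeomorphism onto $\R^n$. Its Legendre transform $w=u+|x|^2$ is therefore smooth, with $0<w_{xx}\leq2(1+\tau)I$ and $|w_x|<K(\tau)$. Moreover $w=|x|^2$ at $\tau=0$, and
\[
w_\tau=|x|^2+n-2\tr(w_{xx}^{-1}).
\]
This is the HJB equation, because with $\pi=I+a$,
\[
\inf_a\Big\{\frac12\tr(\pi\pi^{\top}u_{xx})+|a|^2\Big\}=\inf_\pi\Big\{\frac12\tr(\pi^{\top}w_{xx}\pi)-2\tr\pi+n\Big\}=n-2\tr(w_{xx}^{-1}).
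\]
The limit at infinity follows from $|w_x|<K(\tau)$.
\end{proof}

\subsection{Case of tracking under no-shorting constraint.}
Take $m$ stocks without jumps, with constant coefficients $\mu\in\R^m_+\setminus\{0\}$ and $\sigma\sigma^{\top}>0$. Penalize the distance of the wealth from its target at all times, with weight $q>0$. The HJB equation is
\[
u_t+qx^2+\inf_{\pi\in\R^m_+}\Big\{\pi^{\top}\mu\,u_x+\frac12|\sigma^{\top}\pi|^2u_{xx}\Big\}=0,\qquad u(T,x)=x^2.
\]
Let $\theta>0$ be the maximum of $\pi^{\top}\mu/|\sigma^{\top}\pi|$ over $\R^m_+\setminus\{0\}$. Where $u_{xx}>0$, the infimum equals $-\theta^2(u_x^-)^2/(2u_{xx})$. Take $w$ from Proposition \ref{wprop} with $d=\theta^2/2$, $\alpha=\lambda=0$ and $g_0=1$, and put
\[
u(t,x)=\big(1+q(T-t)\big)(x^+)^2+w(T-t,x^-).
\]
This is a classical solution for $x\neq0$. At $x=0$ the viscosity inequalities hold as in Theorem \ref{mv}. Every slope function thus gives a different solution, and all of them are convex and nonnegative. When the control carries no cost, these two properties cannot replace properness in Corollary \ref{select}.

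\end{document}
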